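\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined,algo2e]{algorithm2e}
\usepackage[breaklinks=true]{hyperref}
\allowdisplaybreaks
\DontPrintSemicolon
\SetAlFnt{\small}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\one}{\mathbf 1}

\title{Optimal Regret for Collaborative Bandits\\ with Dishonest Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $S$ users who face adversarial bandit problems on the same $K$ arms. They can exchange messages, but an unknown set of them, possibly almost all, may lie adaptively. We give a protocol under which every set of honest users has expected regret $\widetilde O(\sqrt{(S+K)T})$ against its best common arm, where $T$ bounds the total number of honest rounds. The losses are arbitrary sequences fixed in advance, and no two users need be similar. The rate is optimal up to logarithmic factors, whereas learning separately costs $\sqrt{SKT}$. In particular, we obtain square-root regret for the competitive collaborative learning problem of \citet{ak08}, without their assumption of groups with identical tastes.

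The protocol adapts the baseline and early-stopping technique of \citet{lu26}. Each user privately tests a few recommended arms against a baseline of its own, and passes on an arm only after seeing it beat that baseline. A user who receives many such arms improves its baseline. The other users have room to pass on the best arm, which then spreads among them. Nobody has to decide whom to trust.
\end{abstract}

\section{Introduction}\label{sec:intro}

Users who choose among the same arms can save exploration by sharing what they learn. The customers of a marketplace, for example, need not each try every seller. Shared reports are also easy to abuse: some accounts belong to the sellers, and an honest report may come from someone with different tastes. If $S$ users ignore one another, their total regret over $T$ rounds with $K$ arms is $\widetilde O(\sqrt{SKT})$. If the honest users knew one another, they could compete with their best common arm at a cost of $\widetilde O(\sqrt{KT})$ \citep{auer02}. The question is how much of this saving survives when they do not.

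\citet{ak08} introduced this problem for losses that vary adversarially over time. They assumed that the honest users form a few groups whose members have identical expected losses. Their regret per user is polylogarithmic in the number of arms when honest users are numerous, but it grows faster than the square root of the horizon. \citet{cb16} obtained the square-root rate when all users are honest and share their losses, and suggested that dishonesty and user-specific losses account for the difference. \citet{ch16} asked for a guarantee with no similarity assumption: every set of users should do nearly as well as its best common choice. He achieved regret $\widetilde O(\sqrt{ST})$ with full information and left bandit feedback open. To our knowledge, no bound better than $\widetilde O(\sqrt{SKT})$ was known for this guarantee in the $K$-armed bandit problem. We determine its minimax regret up to logarithmic factors when the honest users' losses are fixed in advance.

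\subsection{Our Results}

Our protocol has one parameter $\gamma>0$. For every set $\C$ of users who follow it and play $T_\C$ rounds in total,
\[
\Reg(\C)=\widetilde O\!\left(\gamma T_\C+\frac{S+K}{\gamma}\right)
\]
(Theorem~\ref{thm:general}). The other users may collude, know all losses, react to every message, and control the order of play. They do not see an honest user's coins or the arms it plays. Each honest user sends only polylogarithmically many messages.

Tuning $\gamma$ gives $\widetilde O(\sqrt{(S+K)T})$. The cost $\sqrt{KT}$ of exploration and the cost $\sqrt{ST}$ of not knowing whom to trust therefore add. More precisely, for sets of at most $n$ honest users with $N$ rounds each, the minimax regret is
\[
\widetilde\Theta\!\left(\min\left\{nN,\ n\sqrt{KN},\ \sqrt{(S+K)nN}\right\}\right)
\]
(Theorem~\ref{thm:minimax}). In the regime of \citet{ak08}, where $\Omega(S+K)$ honest users form $r$ groups, the average regret per honest user is $\widetilde O(\sqrt{rN})$ (Corollary~\ref{cor:groups}). The hidden logarithmic factors are large, and we have not optimized them.

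The first ingredient comes from the algorithm of \citet{lu26} for context-lumpable bandits. They use geometrically decreasing accuracies, assign more random arms at coarser accuracies, and stop testing an arm once it falls below the preceding policy. We use the same accounting. Level $h$ aims at regret $\Delta_h$ over a user's $N$ rounds and tests about $\gamma\Delta_h$ recommended arms against the policy of level $h-1$. With early stopping, a test costs $\widetilde O(N/\Delta_h)$ however bad the arm is. A level thus costs $\widetilde O(\gamma N)$ even if every recommendation is a lie. Because the losses vary over time, the levels run concurrently on random shares of the rounds, and each test is repeated on dyadic time intervals of every relevant length.

The second ingredient replaces their cross-context elimination, which relies on truthful records. Each user may announce only a few arms per level. This limits the influence of liars, but an honest user might spend its quota on decoys. We show that this happens only if many recommended arms really beat the user's baseline, in which case its next policy is better than the baseline. Any other user whose baseline is still poor has a spare announcement and would recognize the best arm. Each announcement of that arm makes it easier for the rest to find, so only $\widetilde O((S+K)/(\gamma\Delta_h))$ users fail to make progress. They contribute $\widetilde O((S+K)/\gamma)$ to the regret.

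Liars can also influence the baselines, and could try to improve a baseline just when the best arm is being tested against it. We therefore draw separately the arms a user tests and the arms its policies use. The first draw stays hidden until a test succeeds. The second can leak only through the user's few messages, which a union bound over transcripts accounts for.

\subsection{Related Work}

\paragraph{Collaboration without trust.}
The closest works are \citet{ak08} and \citet{ch16}. The thesis of \citet{ch17} develops the latter framework under the name manipulation-resistant learning and also treats contextual bandits. Our concern is to separate the number of arms from the number of users. For noiseless binary preferences that do not change, \citet{appt05} showed that users who like a common item can find satisfactory items by mixing random trials with random recommendations. Our spreading argument builds on that idea. \citet{vial21} and \citet{mitra22} studied stochastic bandits with malicious agents in which the honest agents share their mean rewards; the latter work assumes an honest majority.

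\paragraph{Bandits with few relevant arms.}
In context-lumpable bandits \citep{lee23}, the contexts form $r$ unknown blocks with identical means, and \citet{lu26} proved the optimal rate $\widetilde O(\sqrt{r(S+K)T})$. \citet{zheng19}, \citet{azizi22} and \citet{khodak23} considered comparators that use few arms across many segments or tasks. These works trust all feedback and bound the regret summed over all rounds. Such a bound does not control the regret of a subset of users, since apparent gains on the other users can hide it.

\paragraph{Techniques.}
Our tracking subroutine combines Fixed Share \citep{hw98} with a variant of implicit exploration \citep{neu15}. Testing at many time scales is common in nonstationary bandits \citep{auer19}, and \citet{zhang26} uses subroutines that measure their improvement over a main learner. The union bound over short transcripts is the description-length argument of adaptive data analysis \citep{dwork15}.

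\section{Notation and problem formulation}\label{sec:setting}

There are $S$ users and $K\ge2$ arms, and $[n]$ denotes $\{1,\ldots,n\}$. Before play, an adversary fixes a nonempty set $\C\subseteq[S]$ of honest users. For each $i\in\C$, it also fixes a number of rounds $N_i\ge1$ and loss vectors $\ell_{i,1},\ldots,\ell_{i,N_i}\in[0,1]^K$. Put $T_\C=\sum_{i\in\C}N_i$. The users know $S$ and $K$, but not $\C$. They communicate through an append-only public board on which every message carries its author's identity.

Play proceeds in steps. In each step, the adversary first posts any messages it likes in the names of users outside $\C$. It then activates a nonempty set of honest users who have rounds left. Each activated user $i$, in its own round $s$, reads the board, plays an arm $j_{i,s}$, observes $\ell_{i,s}(j_{i,s})$, and may post messages. The adversary's moves may depend on all losses, the board, and its own past moves and coins. The honest users' coins and plays are private. This model covers both synchronous play and users who arrive one at a time. It also covers a central server that receives false loss reports, since the server can run one copy of the protocol per user.

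The regret of the honest users is
\[
\Reg(\C,j)=\E\sum_{i\in\C}\sum_{s=1}^{N_i}\bigl(\ell_{i,s}(j_{i,s})-\ell_{i,s}(j)\bigr),
\qquad \Reg(\C)=\max_{j\in[K]}\Reg(\C,j).
\]
The adversary can simulate users who follow the protocol. A bound on $\Reg(\C)$ therefore applies to \emph{every subset} of the users who follow it. By conditioning, a bound on $\Reg(\C,j)$ also applies to random losses drawn in advance, independently of the users' coins.

We write $\delta_a$ for the point mass on arm $a$. A dyadic interval is a set $\{u\tau+1,\ldots,(u+1)\tau\}$, where $u\ge0$ is an integer and $\tau$ is a power of two. Factors polylogarithmic in $S$, $K$ and the number of rounds are omitted in $\widetilde O$ and $\widetilde\Theta$.

\section{Regret under Uniform Activity}\label{sec:uniform}

In this section, every honest user has the same known number of rounds $N$, which is a power of two, and $\gamma\ge N^{-1/2}$. The order of play remains arbitrary.

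\subsection{Online Algorithm}

Each honest user runs Algorithm~\ref{alg:main}. We drop the user index when describing a single user.

\paragraph{Parameter settings.}
Let
\begin{gather*}
L=\lceil8\log_2(8SKN)\rceil,\qquad M=2(K+LS),\qquad R=2^{23}L^{13}\gamma N,\\
\Delta_h=\left(1-\frac1{16L^2}\right)^hN.
\end{gather*}
If $R\ge N$, the user always plays arm $1$. Otherwise, let $H$ be the first $h$ with $\Delta_h\le R$. For $h\in[H]$, put
\begin{gather*}
G_h=\frac{\Delta_{h-1}}{8L^2},\qquad m_h=2L\lceil\gamma\Delta_{h-1}\rceil,\qquad d_h=L^5m_h,\\
\eta_h=\frac{36L}{G_h},\qquad \rho_h=\frac{2^{10}Ld_hN}{G_h^2},\qquad q_{h,\tau}=\frac{8L\tau}{G_h^2}\quad(\tau\in\mathcal T_h),
\end{gather*}
where $\mathcal T_h$ is the set of powers of two in $[G_h,N]$. Note that $\Delta_h=\Delta_{h-1}-G_h/2$.

The board is read as $H$ \emph{channels}, each an array of $M$ write-once \emph{cells}. In each channel, $K$ cells hold the arms $1,\ldots,K$ from the start. Each of the $S$ users owns $L$ further cells, which are filled by the first $L$ arms it announces on that channel. Its later announcements there are ignored. The remaining $M/2$ cells stay empty.

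\textbf{Step 1.} For each level $h$, the user secretly draws $d_h$ \emph{followed} cells and $m_h$ \emph{watched} cells of channel $h$. All draws are independent and uniform, and they are made once.

\textbf{Step 2.} In round $s$, the user builds distributions $\pi_{0,s},\ldots,\pi_{H,s}$ over the arms. The distribution $\pi_{h,s}$ mixes the \emph{baseline} $\pi_{h-1,s}$ with the arms in the followed cells of level $h$. The subroutine Track learns the mixing weights (Lemma~\ref{lem:track}).

\textbf{Step 3.} A fresh random \emph{role} decides which subroutine plays the round. Role $h$ has probability $\rho_h$ and belongs to Track at level $h$. For $k\in[m_h]$ and $\tau\in\mathcal T_h$, each of the roles $(h,k,\tau,+)$ and $(h,k,\tau,-)$ has probability $q_{h,\tau}$ and belongs to the $k$th copy of Watch at level $h$. The remaining probability $\rho_\star$ goes to role $\star$, which plays from $\pi_{H,s}$. Equation~\eqref{eq:mass} shows that $\rho_\star\ge0$.

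\textbf{Step 4.} When a copy of Watch finds that its arm has beaten the baseline, it \emph{fires}, and the user announces that arm on the same channel if it still has an empty cell there.

\begin{algorithm2e}[!htbp]
\caption{Protocol for One User under Uniform Activity}\label{alg:main}
\textbf{Step 1. Private assignments}\;
\For{$h=1,\ldots,H$}{
Draw cells $f_{h,1},\ldots,f_{h,d_h}$ and $c_{h,1},\ldots,c_{h,m_h}$ of channel $h$\;
$w_h(e)\leftarrow1$ for $e=0,\ldots,d_h$\;
}
\For{$s=1,\ldots,N$}{
\textbf{Step 2. Baselines}\;
Read the board and set $\pi_{0,s}\leftarrow\delta_1$\;
\For{$h=1,\ldots,H$}{
$p_{h,s}(e)\leftarrow w_h(e)/\sum_{e'}w_h(e')$ for $e=0,\ldots,d_h$\;
$a_{h,s}(e)\leftarrow$ the arm in $f_{h,e}$ (arm $1$ if it is empty) for $e\in[d_h]$\;
$\pi_{h,s}\leftarrow p_{h,s}(0)\pi_{h-1,s}+\sum_{e\ge1}p_{h,s}(e)\delta_{a_{h,s}(e)}$\;
}
\textbf{Step 3. Play}\;
Draw the role; if it is $\star$, play an arm drawn from $\pi_{H,s}$\;
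Run round $s$ of Track$(h)$ and Watch$(h,k,c_{h,k})$ for all $h$ and $k$\;
\textbf{Step 4. Announcement}\;
\If{\textnormal{Watch}$(h,k,c_{h,k})$ fired in this round and the user owns an empty cell of channel $h$}{
Announce the arm in $c_{h,k}$ on channel $h$\;
}
}
\end{algorithm2e}

\subsection{Subroutines}

Both subroutines are called in every round, but they play only when the role is theirs.

\textbf{Track.} This is a bandit algorithm whose experts are the baseline and the followed cells. It receives feedback in a fraction $\rho_h$ of the rounds. With high probability, the distributions $\pi_{h,s}$ have regret at most $G_h/6$ against every expert on every interval. Level $h$ therefore never loses more than $G_h/6$ to its baseline. If a followed arm beats the baseline by $G_h$ on some interval, level $h$ gains at least $G_h/2$ overall.

\begin{algorithm2e}[!htbp]
\caption{Track$(h)$, round $s$}\label{alg:track}
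$\widehat z(e)\leftarrow0$ for all $e$; $W\leftarrow\sum_ew_h(e)$\;
\If{the role is $h$}{
Draw $e\sim p_{h,s}$\;
Play $a_{h,s}(e)$ if $e\ge1$, and an arm drawn from $\pi_{h-1,s}$ if $e=0$\;
Observe the loss $y$ and set $\widehat z(e)\leftarrow y/(\rho_hp_{h,s}(e))$\;
}
$w_h(e)\leftarrow\dfrac{w_h(e)}{1+\eta_h\widehat z(e)}+\dfrac{W}{N(d_h+1)}$ for all $e$\;
\end{algorithm2e}

\textbf{Watch.} A copy of this subroutine, called a \emph{watcher}, starts a \emph{probe} on each dyadic interval whose length $\tau$ lies in $\mathcal T_h$. The probe's score, divided by $q_{h,\tau}$, estimates how much the watched arm has gained over the baseline since the interval began. A low score stops the probe early, which bounds its cost. A high score makes the watcher fire. With high probability, firing certifies a gain of $G_h$ on some interval, and a gain of $6LG_h$ on any interval causes firing (Lemma~\ref{lem:watch}).

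\begin{algorithm2e}[!htbp]
\caption{Watch$(h,k,v)$, round $s$}\label{alg:watch}
\For{$\tau\in\mathcal T_h$ dividing $s-1$}{
End probe $\tau$ if it is running\;
\lIf{$v$ is filled and the watcher has not fired}{start a new probe $\tau$ with $Y_\tau\leftarrow0$}
}
\If{the role is $(h,k,\tau,+)$ or $(h,k,\tau,-)$ for some $\tau$}{
\eIf{probe $\tau$ is not running}{
Play an arm drawn from $\pi_{h-1,s}$\;
}{
\lIf{the sign is $+$}{play from $\pi_{h-1,s}$ and add the loss to $Y_\tau$}
\lIf{the sign is $-$}{play the arm in $v$ and subtract the loss from $Y_\tau$}
\lIf{$Y_\tau<-3Lq_{h,\tau}G_h$}{end probe $\tau$}
\lIf{$Y_\tau\ge2q_{h,\tau}G_h$}{fire and end all probes of this watcher}
}
}
\end{algorithm2e}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:uniform}
Let $N$ be a power of two, let $\gamma\ge N^{-1/2}$, and suppose that $N_i=N$ for all $i\in\C$. Against every adversary, Algorithm~\ref{alg:main} satisfies
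\[
\Reg(\C)\le2^{21}L^{14}\gamma N|\C|+\frac{2L^2(S+K)}{\gamma}.
\]
\end{theorem}

\textbf{Proof sketch.} Fix an arm $j^\star$ and a level $h$. Call a cell useful to a user if its arm beats that user's baseline by $G_h$ on an interval that begins after the cell is filled. A user with more than $M/m_h$ useful cells follows one of them and gains $G_h/2$, the amount by which the target $\Delta_h$ decreases. A user with fewer useful cells never exhausts its quota. If its baseline also has large regret, it would fire on $j^\star$. When $x$ cells hold $j^\star$, such a user adds another with probability of order $\min\{1,xm_h/M\}$, so $O(M/m_h)$ such users suffice to double $x$. Hence only $O(LM/m_h)$ users fall behind at level $h$ in expectation (Lemma~\ref{lem:stuck}).

It follows that the policies of level $h$ have total regret at most $|\C|\Delta_h+\widetilde O((S+K)/\gamma)$ (Lemma~\ref{lem:policy}). The last level has $\Delta_H=\widetilde O(\gamma N)$. Every other level is played in a fraction $\widetilde O(\gamma N/\Delta_h)$ of the rounds, and early stopping bounds the cost of the probes. Appendix~\ref{app:uniform} contains the complete argument.

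\section{General Activity and Optimality}\label{sec:general}

\subsection{Arbitrary Numbers of Rounds}

Now let the $N_i$ be arbitrary and unknown. For $u=0,1,\ldots$, each user plays its own rounds $2^u,\ldots,2^{u+1}-1$ with a fresh instance of Algorithm~\ref{alg:main}. Instance $u$ has its own channels and uses $N=2^u$ and $\gamma_u=\max\{\gamma,2^{-u/2}\}$.

\begin{theorem}\label{thm:general}
Let $\gamma>0$ and $\bar L=\lceil8\log_2(8SKT_\C)\rceil$. Against every adversary, this protocol satisfies
\[
\Reg(\C)\le2^{24}\bar L^{14}\left(\gamma T_\C+\frac{S+K}{\gamma}\right),
\]
and each honest user announces at most $2\bar L^5$ arms. If $T_\C\le T$ and $\gamma=\sqrt{(S+K)/T}$, then $\Reg(\C)=\widetilde O(\sqrt{(S+K)T})$.
\end{theorem}

The proof is given in Appendix~\ref{app:doubling}. Since the theorem applies to every subset of the honest users, it can be summed over groups that prefer different arms.

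\begin{corollary}\label{cor:groups}
Suppose that $T_\C\le T$, and take $\gamma=\sqrt{r(S+K)/T}$. For every partition of $\C$ into $\C_1,\ldots,\C_r$ and all arms $j_1,\ldots,j_r$,
\[
\sum_{b=1}^r\Reg(\C_b,j_b)=\widetilde O\!\left(\sqrt{r(S+K)T}\right).
\]
The choice $\gamma=\sqrt{(S+K)/T}$ does not use $r$ and gives $\widetilde O(r\sqrt{(S+K)T})$.
\end{corollary}

When $N_i=N$, $T=SN$ and $|\C|=\Omega(S+K)$, the two bounds are $\widetilde O(\sqrt{rN})$ and $\widetilde O(r\sqrt N)$ per honest user. Thus neither dishonesty nor user-specific losses force a rate worse than $\sqrt N$. Treating contexts as users, the corollary also shows that, for rewards in $[0,1]$, the honest contexts retain the rate of \citet{lu26} when all feedback from the other contexts is falsified.

\subsection{A Matching Lower Bound}

For $n\in[S]$, let $\mathcal R(n,N)$ be the infimum over protocols of the worst-case value of $\Reg(\C)$, where $|\C|\le n$ and every $N_i$ equals $N$. The protocol may depend on $n$ and $N$ and may communicate without limit.

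\begin{theorem}\label{thm:minimax}
Let $\Phi=\min\{nN,\ n\sqrt{KN},\ \sqrt{(S+K)nN}\}$. Then $\Phi/90\le\mathcal R(n,N)\le\widetilde O(\Phi)$.
\end{theorem}

For $n=S$ and $T=SN$, the minimax regret is $\widetilde\Theta(\min\{T,\sqrt{(S+K)T}\})$. For general $n$ and $N\ge K$, collaboration starts to help when $n$ exceeds $1+S/K$, up to logarithmic factors, even if the honest users are a vanishing fraction of the population. See Appendix~\ref{app:lower} for the proof.

\section{Conclusions and Future Directions}

Honest users can share the cost of exploration without identifying one another. Their minimax regret is of order $\sqrt{(S+K)T}$ up to logarithmic factors, with no assumption on the number of liars or on the similarity of losses. Early stopping against a baseline makes a false recommendation cheap. A recommendation that passes the test is evidence that the baseline can be improved, which lets a small quota of messages suffice.

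Our proof needs the honest losses to be fixed in advance and the honest plays to be private. We do not determine the rate when either assumption is dropped. It would also be useful to reduce the logarithmic factors, and to compete with a class of context-dependent policies instead of a single arm.

\section*{AI Disclosure}
This paper, including its proofs, was written by Claude, an AI system developed by Anthropic.

\begin{thebibliography}{99}
\bibitem[Auer et al.(2002)]{auer02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.
\bibitem[Auer et al.(2019)]{auer19} P.~Auer, P.~Gajane, and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In \emph{COLT}, 2019.
\bibitem[Awerbuch and Kleinberg(2008)]{ak08} B.~Awerbuch and R.~Kleinberg. Competitive collaborative learning. \emph{Journal of Computer and System Sciences}, 74(8):1271--1288, 2008.
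\bibitem[Awerbuch et al.(2005)]{appt05} B.~Awerbuch, B.~Patt-Shamir, D.~Peleg, and M.~Tuttle. Improved recommendation systems. In \emph{SODA}, 2005.
\bibitem[Azizi et al.(2022)]{azizi22} M.~Azizi, T.~Duong, Y.~Abbasi-Yadkori, A.~Gy\"orgy, C.~Vernade, and M.~Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
\bibitem[Cesa-Bianchi et al.(2016)]{cb16} N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour, and A.~Minora. Delay and cooperation in nonstochastic bandits. In \emph{COLT}, 2016.
\bibitem[Christiano(2016)]{ch16} P.~Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.
\bibitem[Christiano(2017)]{ch17} P.~Christiano. \emph{Manipulation-Resistant Online Learning}. PhD thesis, University of California, Berkeley, 2017.
\bibitem[Dwork et al.(2015)]{dwork15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.
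\bibitem[Herbster and Warmuth(1998)]{hw98} M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32(2):151--178, 1998.
\bibitem[Khodak et al.(2023)]{khodak23} M.~Khodak, I.~Osadchiy, K.~Harris, M.-F. Balcan, K.~Y. Levy, R.~Meir, and Z.~S. Wu. Meta-learning adversarial bandit algorithms. In \emph{NeurIPS}, 2023.
\bibitem[Lee et al.(2023)]{lee23} C.-W. Lee, Q.~Liu, Y.~Abbasi-Yadkori, C.~Jin, T.~Lattimore, and C.~Szepesv\'ari. Context-lumpable stochastic bandits. In \emph{NeurIPS}, 2023.
\bibitem[Lu and Zhang(2026)]{lu26} C.~Lu and Z.~Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
\bibitem[Mitra et al.(2022)]{mitra22} A.~Mitra, A.~Adibi, G.~J. Pappas, and H.~Hassani. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. In \emph{NeurIPS}, 2022.
\bibitem[Neu(2015)]{neu15} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.
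\bibitem[Vial et al.(2021)]{vial21} D.~Vial, S.~Shakkottai, and R.~Srikant. Robust multi-agent multi-armed bandits. In \emph{MobiHoc}, 2021.
\bibitem[Zhang(2026)]{zhang26} M.~Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
\bibitem[Zheng et al.(2019)]{zheng19} K.~Zheng, H.~Luo, I.~Diakonikolas, and L.~Wang. Equipping experts/bandits with long-term memory. In \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\section{Uniform Activity}\label{app:uniform}

We have $L\ge24$. If $R\ge N$, the regret is at most $N|\C|\le R|\C|$, and Theorem~\ref{thm:uniform} holds. Assume from now on that $R<N$.

We first record some consequences of the parameter settings. Since $\log_2N\le L/8$ and $R\ge1$, we have $H\le2L^3$ and $|\mathcal T_h|\le L$. For $h\in[H]$ we have $\Delta_{h-1}>R$, so $G_h\ge1$ and $\gamma\Delta_{h-1}\ge\gamma^2N\ge1$. Thus $2L\le m_h\le4L\gamma\Delta_{h-1}$. Let $\rho'_h=2m_h\sum_{\tau\in\mathcal T_h}q_{h,\tau}$ be the total probability of the watchers' roles at level $h$. Then
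\begin{equation}\label{eq:shares}
\rho_h'\le\frac{32Lm_hN}{G_h^2}\le\rho_h\le\frac{2^{18}L^{11}\gamma N}{\Delta_{h-1}}.
\end{equation}
Summing a geometric series gives $\sum_{h\le H}1/\Delta_{h-1}\le16L^2/R$, so
\begin{equation}\label{eq:mass}
\sum_{h=1}^H(\rho_h+\rho'_h)\le1,\qquad
\sum_{h=1}^H(\rho_h+\rho'_h)\Delta_{h-1}\le2^{20}L^{14}\gamma N=\frac{LR}8.
\end{equation}
From $\rho_h\le1$ and $G_h\le N$ we get $m_h\le d_h\le N-1$. From $R<N$ and $\gamma\ge N^{-1/2}$ we get $N>L^{26}$. Hence $L,H\le N$, $M\le4SKN$ and $1+\log_2M\le L$.

The randomness of an honest user consists of its followed cells, its watched cells, and, for each round, a role and a uniform variable that drives all sampling in that round. All of these are independent. For a fixed user, $\E_s$ denotes expectation given all randomness in the system except that user's roles and uniform variables of rounds $s,\ldots,N$. This conditioning determines the board the user reads in round $s$, its distributions $\pi_{h,s}$, and which of its probes are running.

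\subsection{Lemmas}

Fix an arm $j^\star$. For an honest user $i$, an arm $a$ and an interval $J\subseteq[N]$, define
\[
D_{i,h}=\sum_{s=1}^N\bigl(\langle\pi_{h,s},\ell_s\rangle-\ell_s(j^\star)\bigr),\qquad
A_h(a,J)=\sum_{s\in J}\bigl(\langle\pi_{h-1,s},\ell_s\rangle-\ell_s(a)\bigr),
\]
where the distributions and losses are those of user $i$. We call $A_h(a,J)$ the \emph{advantage} of $a$ on $J$. Note that $A_h(j^\star,[N])=D_{i,h-1}$. A cell of channel $h$ is \emph{useful} to the user if, for some interval $J$, it holds an arm $a$ when the user reads the board in the first round of $J$, and $A_h(a,J)\ge G_h$. The user is \emph{rich} at level $h$ if more than $M/m_h$ cells of channel $h$ are useful to it. It is \emph{stuck} at level $h$ if it is not rich and $D_{i,h-1}>7L^2G_h$.

For the analysis, we run Watch$(h,k,v)$ for every cell $v$ of channel $h$, and call these copies \emph{virtual watchers}. They do not affect play. In a round with role $(h,k,\tau,+)$, they use the loss that the user observes; the user plays from $\pi_{h-1,s}$ in such a round whatever $c_{h,k}$ is. In a round with role $(h,k,\tau,-)$, they use the true loss of the arm in $v$. The real watcher is the virtual watcher with $v=c_{h,k}$.

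We refer to $k$ as a \emph{slot}. When the virtual watcher $(h,k,v)$ of a user fires, we say that the user makes the \emph{query} ``is $c_{h,k}=v$?'', unless an earlier query for this slot was answered yes. A query answered yes is a \emph{hit}. Hits are exactly the firings of real watchers. We order the level-$h$ queries of all honest users by step, then by user, then by slot and cell. For counting purposes, a cell filled as a result of a hit is regarded as filled immediately after that query.

\begin{lemma}\label{lem:track}
Fix an honest user and a level $h$. Put $z_s(0)=\langle\pi_{h-1,s},\ell_s\rangle$ and $z_s(e)=\ell_s(a_{h,s}(e))$ for $e\in[d_h]$. With probability at least $1-2N^3e^{-L}$, every interval $J$ and every $e\in\{0,\ldots,d_h\}$ satisfy
\[
\sum_{s\in J}\bigl(\langle\pi_{h,s},\ell_s\rangle-z_s(e)\bigr)\le G_h/6.
\]
\end{lemma}

\begin{lemma}\label{lem:probe}
Fix a virtual watcher $(h,k,v)$ of an honest user and a dyadic interval $I\subseteq[N]$ of length $\tau\in\mathcal T_h$. With probability at least $1-2e^{-L}$, the following holds. Whenever the probe of $I$ has run during a prefix $J$ of $I$, its score after $J$ satisfies
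\[
|Y_\tau-q_{h,\tau}A_h(a,J)|\le q_{h,\tau}G_h,
\]
where $a$ is the arm in $v$.
\end{lemma}

\begin{lemma}\label{lem:follow}
Fix an honest user and a level $h$. The probability that the user is rich at level $h$ and none of $f_{h,1},\ldots,f_{h,d_h}$ is useful to it is at most $e^{-L}$.
\end{lemma}

\begin{lemma}\label{lem:query}
Fix $h$, and condition on all randomness except the honest users' watched cells of level $h$. The answers to the earlier level-$h$ queries determine whether there is a next query, what it is, and the contents of all cells at that moment. Given those answers, the next query is a hit with probability between $1/M$ and $2/M$. In particular, for each honest user, the probability that its first $M$ level-$h$ queries include $L$ or more hits is at most $e^{-L}$.
\end{lemma}

We denote by $\Omega$ the event that, for all honest users and all levels:
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
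\item the inequalities of Lemma~\ref{lem:track} hold;
\item the inequalities of Lemma~\ref{lem:probe} hold for all virtual watchers and intervals;
\item a rich user follows a useful cell;
\item the first $M$ queries of the user include fewer than $L$ hits.
\end{enumerate}

\begin{lemma}\label{lem:event}
$\Pr(\Omega^c)\le1/(SN)$.
\end{lemma}

\begin{lemma}\label{lem:watch}
On $\Omega$, every virtual watcher $(h,k,v)$ has the following properties.
\begin{enumerate}\renewcommand{\labelenumi}{(\alph{enumi})}
\item If it fires, then $v$ is useful to its user.
\item If $v$ holds $a$ at the start of an interval $J$ and $A_h(a,J)\ge6LG_h$, then it has fired by the end of $J$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:stuck}
Let $U_h$ be the number of honest users who are stuck at level $h$. Then $\E[\one_\Omega U_h]\le4LM/m_h$.
\end{lemma}

\begin{lemma}\label{lem:policy}
For $h=0,\ldots,H$,
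\[
\E\sum_{i\in\C}D_{i,h}\le|\C|\Delta_h+\frac{2L^2(S+K)}\gamma.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:uniform}}

Fix an honest user. A watcher plays from its baseline except in the rounds with sign $-$ of a running probe. Therefore
\begin{align*}
\E_s[\ell_s(j_s)]
&=\rho_\star\langle\pi_{H,s},\ell_s\rangle
+\sum_{h=1}^H\bigl(\rho_h\langle\pi_{h,s},\ell_s\rangle+\rho_h'\langle\pi_{h-1,s},\ell_s\rangle\bigr)\\
&\quad+\sum_{\text{running real probes}}q_{h,\tau}\bigl(\ell_s(a)-\langle\pi_{h-1,s},\ell_s\rangle\bigr),
\end{align*}
where $h$, $\tau$ and $a$ in the last sum are the level, length and arm of the probe. Each term of that sum is minus the conditional expected increment of the probe's score. Summed over $s$, the expectation of the last line is thus minus the expected sum of the final scores of all real probes.

A score changes by at most one per round, and $q_{h,\tau}G_h=8L\tau/G_h\ge1$. By early stopping, every final score is at least $-3Lq_{h,\tau}G_h-1\ge-32L^2\tau/G_h$. A watcher starts at most $N/\tau$ probes of each length $\tau$. The probes of one user therefore contribute at most
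\[
\sum_{h=1}^H\frac{32L^3m_hN}{G_h}\le H\cdot2^{10}L^6\gamma N\le R.
\]
The role probabilities sum to one, so
\[
\Reg(\C,j^\star)\le|\C|R+\E\sum_{i\in\C}\Bigl(\rho_\star D_{i,H}+\sum_{h=1}^H(\rho_hD_{i,h}+\rho_h'D_{i,h-1})\Bigr).
\]
Lemma~\ref{lem:policy}, \eqref{eq:mass}, $\Delta_h\le\Delta_{h-1}$ and $\Delta_H\le R$ now give
\[
\Reg(\C,j^\star)\le|\C|\left(2R+\frac{LR}8\right)+\frac{2L^2(S+K)}\gamma.
\]
Since $2R+LR/8\le LR/4=2^{21}L^{14}\gamma N$ and $j^\star$ was arbitrary, the theorem follows.\hfill$\square$

\subsection{Proofs of the Lemmas}

\paragraph{Proof of Lemma~\ref{lem:track}.}
Drop the index $h$ from the parameters. Let $p_s$, $\widehat z_s$ and $W_s$ be the values of $p_{h,s}$, $\widehat z$ and $W$ in round $s$, and define $p_{N+1}$ and $W_{N+1}$ from the final weights. Put
\[
\xi_s=\sum_ep_s(e)\frac{\eta\widehat z_s(e)}{1+\eta\widehat z_s(e)}.
\]
The update gives $W_{s+1}/W_s=1-\xi_s+1/N\le\min\{2,\exp(1/N-\xi_s)\}$. Hence, for all $s$ and $e$,
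\[
p_s(e)\ge\frac1{2N(d+1)}\ge\frac1{2N^2},\qquad
p_{s+1}(e)\ge p_s(e)\,\frac{\exp(\xi_s-1/N)}{1+\eta\widehat z_s(e)}.
\]
Multiply the second inequality over $s\in J$. Since probabilities are at most one,
\begin{equation}\label{eq:pathwise}
\sum_{s\in J}\xi_s-\sum_{s\in J}\ln(1+\eta\widehat z_s(e))\le1+\ln(2N^2)\le L.
\end{equation}

We have $\E_s\widehat z_s(e)=z_s(e)$ and $\E_s[\widehat z_s(e)^2]\le1/(\rho p_s(e))$. As $x/(1+x)\ge x-x^2$ for $x\ge0$, it follows that $\E_s\xi_s\ge\eta\langle p_s,z_s\rangle-\eta^2(d+1)/\rho$. Also, $0\le\xi_s\le\eta/\rho$, and $\xi_s=0$ unless the role is $h$, so $\E_s[\xi_s^2]\le\eta^2/\rho$. Using $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, and $d\ge2$,
\[
\E_s\exp(-\xi_s)\le\exp\!\left(-\eta\langle p_s,z_s\rangle+\frac{2\eta^2d}{\rho}\right),\qquad
\E_s[1+\eta\widehat z_s(e)]\le\exp(\eta z_s(e)).
\]
By iterated conditioning and Markov's inequality, each of the inequalities
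\begin{gather*}
\sum_{s\in J}\xi_s\ge\eta\sum_{s\in J}\langle p_s,z_s\rangle-\frac{2\eta^2dN}\rho-L,\\
\sum_{s\in J}\ln(1+\eta\widehat z_s(e))\le\eta\sum_{s\in J}z_s(e)+L
\end{gather*}
fails with probability at most $e^{-L}$. There are at most $N^2(d+2)\le2N^3$ of them. When all hold, \eqref{eq:pathwise} and $\langle p_s,z_s\rangle=\langle\pi_{h,s},\ell_s\rangle$ bound the sum in the lemma by
\[
\frac{3L}\eta+\frac{2\eta dN}\rho=\frac G{12}+\frac{72G}{1024}\le\frac G6.
\tag*{$\square$}
\]

\paragraph{Proof of Lemma~\ref{lem:probe}.}
Write $q=q_{h,\tau}$ and $G=G_h$. Let $X_s$ be the increment of the score in round $s\in I$, taken to be zero if the probe is not running. If it is running, then $\E_sX_s=qA_h(a,\{s\})$. In all cases $|X_s|\le1$ and $\E_s[X_s^2]\le2q$. Since $e^x\le1+x+x^2$ on $[-1,1]$, every $|\lambda|\le1$ satisfies
\[
\E_s\exp\bigl(\lambda(X_s-\E_sX_s)\bigr)\le\exp(2q\lambda^2).
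\]
Take $\lambda=\pm G/(4\tau)$, which is allowed because $\tau\ge G$. By the maximal inequality for nonnegative supermartingales, the probability that some partial sum of $X_s-\E_sX_s$ exceeds $qG$ in absolute value is at most
\[
2\exp(-|\lambda|qG+2q\tau\lambda^2)=2\exp\!\left(-\frac{qG^2}{8\tau}\right)=2e^{-L}.
\tag*{$\square$}
\]

\paragraph{Proof of Lemma~\ref{lem:follow}.}
Call the user $i$, and condition on all randomness except its followed cells of level $h$. A \emph{transcript} specifies, for each of the $HL$ cells owned by $i$, either that it stays empty or the arm written and the round of $i$ in which it is written. The number of transcripts is at most
\[
(1+NK)^{HL}\le\exp(2L^4\cdot L/8)=\exp(L^5/4).
\]

Fix a transcript $\sigma$, and consider the execution in which $i$ makes its announcements according to $\sigma$. User $i$ affects the adversary and the other users only through its announcements. Hence the boards that $i$ reads in this execution are determined by $\sigma$ and the conditioned randomness. The distributions $\pi_{h-1,s}$ are computed from these boards, the losses, the roles, the uniform variables, and the followed cells of levels below $h$. The resulting set $V_\sigma$ of useful cells of channel $h$ therefore does not depend on $f_{h,1},\ldots,f_{h,d_h}$. If $|V_\sigma|>M/m_h$, all of these cells miss $V_\sigma$ with probability at most $(1-1/m_h)^{d_h}\le\exp(-L^5)$.

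In the real execution, the set of useful cells is $V_\sigma$ for the transcript $\sigma$ that $i$ actually produces. A union bound over all transcripts bounds the probability in the lemma by $\exp(-3L^5/4)\le e^{-L}$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:query}.}
A watched cell $c_{h,k}$ affects the arm played in rounds with role $(h,k,\tau,-)$, and it affects the user's announcements. The arm and loss of such a round are private, and only the real watcher of that slot uses them. That watcher coincides with a virtual watcher. It fires exactly when its slot has a hit, and the hit identifies the arm to be announced.

Consequently, given the conditioned randomness, we can compute the board, the order of play, all distributions $\pi_{h',s}$ and all virtual watchers step by step, consulting the level-$h$ watched cells only through the queries. This proves the first claim.

The event that the earlier queries received a given sequence of answers is then an intersection of conditions on individual slots. Given this event, the watched cell of a slot without a hit is uniform on the cells not yet queried for that slot. A virtual watcher fires at most once, and only if its cell is filled. Hence the next query concerns a new cell for its slot, and between $M/2$ and $M$ cells remain unqueried for that slot. The hit probability thus lies in $[1/M,2/M]$.

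Finally, let $Z$ be the number of hits among the first $M$ level-$h$ queries of one user, or among all of them if there are fewer. Iterated conditioning gives $\E4^Z\le(1+6/M)^M\le e^6$. Hence $\Pr(Z\ge L)\le e^64^{-L}\le e^{-L}$, as $L\ge24$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:event}.}
There are at most $SN$ pairs of a user and a level. Each pair has $m_hM\le4SKN^2$ virtual watchers, and $[N]$ has fewer than $2N$ dyadic subintervals. By Lemmas~\ref{lem:track}--\ref{lem:query} and $e^{-L}\le(8SKN)^{-8}$,
\[
\Pr(\Omega^c)\le SN\,(2N^3+16SKN^3+2)\,e^{-L}\le\frac1{SN}.
\tag*{$\square$}
\]

\paragraph{Proof of Lemma~\ref{lem:watch}.}
Write $G=G_h$, and let $q$ be the rate $q_{h,\tau}$ of the probe under discussion. If a score reaches $2qG$ after a prefix $J$ of its interval, then (ii) gives $A_h(a,J)\ge G$. The cell was filled when the probe started, so it is useful. This proves (a).

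For (b), split $J$ into at most $2L$ dyadic intervals. One of them has advantage at least $3G$. Choose an inclusion-minimal dyadic interval $I\subseteq J$ with $A_h(a,I)\ge3G$. Each round contributes at most one, so $|I|\ge3G$ and $|I|\in\mathcal T_h$. Every proper suffix of $I$ is a disjoint union of at most $L-1$ proper dyadic subintervals of $I$. By minimality, its advantage is at most $3(L-1)G$. Every nonempty prefix of $I$ therefore has advantage at least $(6-3L)G$.

Suppose that the watcher has not fired by the end of $I$. Then it started a probe on $I$. By (ii), the score of this probe was always at least $(5-3L)qG$, so the probe was not stopped early. By (ii) again, its final score was at least $2qG$. The watcher then fires, a contradiction.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:stuck}.}
Write $G=G_h$ and $m=m_h$. Let $x$ be the current number of cells of channel $h$ that hold $j^\star$. It is nondecreasing, and $1\le x\le M$. For $b\in\{0,\ldots,L-1\}$, call a level-$h$ query a \emph{$b$-query} if, when it is made, its cell holds $j^\star$, its user owns an empty cell of channel $h$, and $x<2^{b+1}$. Let $Q_b$ be the number of $b$-queries.

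Every hit among the $b$-queries increases $x$, so there are at most $2^{b+1}$ such hits. By Lemma~\ref{lem:query}, being a $b$-query is determined by the earlier answers, and each $b$-query is a hit with conditional probability at least $1/M$. Therefore
\begin{equation}\label{eq:queries}
\E Q_b\le2^{b+1}M.
\end{equation}

Now suppose that $\Omega$ holds, and consider a stuck user. By Lemma~\ref{lem:watch}(a), it queries only useful cells. There are at most $M/m$ of these, and each is queried at most once per slot, so the user makes at most $M$ queries. By (iv), it has fewer than $L$ hits. It thus always owns an empty cell of channel $h$, and at least $m-L\ge m/2$ of its slots never have a hit.

Split the user's rounds into at most $L$ intervals according to the value of $\lfloor\log_2x\rfloor$ on the board it reads. Since $A_h(j^\star,[N])>7L^2G$, the advantage of $j^\star$ exceeds $7LG$ on one of these intervals, say the one with value $b$. Let $J$ be that interval without its last round. As $G\ge1$, we have $A_h(j^\star,J)\ge6LG$.

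At least $2^b$ cells hold $j^\star$ at the start of $J$. By Lemma~\ref{lem:watch}(b), each of them has been queried by the end of $J$ for every slot that never has a hit. In the user's round after $J$ we still have $x<2^{b+1}$, so all these queries are $b$-queries. Each stuck user thus makes at least $2^bm/2$ $b$-queries for some $b$. It follows that
\[
\one_\Omega U_h\le\sum_{b=0}^{L-1}\frac{2Q_b}{2^bm}.
\]
Taking expectations and using \eqref{eq:queries} completes the proof.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:policy}.}
Suppose that $\Omega$ holds, and fix $i\in\C$ and $h\in[H]$. By (i) with $e=0$ and $J=[N]$, we have $D_{i,h}\le D_{i,h-1}+G_h/6$. We distinguish three cases, using $\Delta_h=\Delta_{h-1}-G_h/2$.

If $i$ is rich, then by (iii) some followed cell $f_{h,e}$ is useful, with witnessing interval $J$. Apply (i) with this $e$ on $J$, and with expert $0$ on the intervals before and after $J$. This gives $D_{i,h}\le D_{i,h-1}-G_h+3G_h/6$, and hence $D_{i,h}-\Delta_h\le D_{i,h-1}-\Delta_{h-1}$.

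If $i$ is neither rich nor stuck, then $D_{i,h}\le7L^2G_h+G_h/6\le8L^2G_h-G_h/2=\Delta_h$.

If $i$ is stuck, then $D_{i,h}-\Delta_h\le D_{i,h-1}-\Delta_{h-1}+G_h$.

Since $D_{i,0}\le N=\Delta_0$, induction on $h$ shows that, on $\Omega$,
\[
D_{i,h}\le\Delta_h+\sum_{g=1}^hG_g\one\{i\text{ is stuck at level }g\}.
\]
By Lemma~\ref{lem:stuck} and $m_g\ge2L\gamma\Delta_{g-1}=16L^3\gamma G_g$,
\[
\sum_{g=1}^HG_g\,\E[\one_\Omega U_g]\le\frac{HM}{4L^2\gamma}\le\frac{L(K+LS)}{\gamma}\le\frac{L^2(S+K)}\gamma.
\]
Outside $\Omega$ we use $D_{i,h}\le N$, which contributes at most one in total by Lemma~\ref{lem:event}. Finally, $R<N$ implies $\gamma<1$, so $1\le L^2(S+K)/\gamma$.\hfill$\square$

\section{General Activity and Optimality}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:doubling}

Let $\C_u=\{i\in\C:N_i\ge2^u\}$ be the set of honest users who enter instance $u$. It is empty unless $2^u\le T_\C$. There are thus at most $\bar L$ relevant instances, and each has $L\le\bar L$. Each honest user announces at most $HL\le2\bar L^4$ arms per instance.

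Fix $u$. If a user in $\C_u$ does not complete instance $u$, give it extra rounds with zero loss vectors after all real play has ended. This leaves the regret unchanged. The other instances have independent coins and use no private information from instance $u$. They and the real adversary can therefore be simulated by a single adversary for instance $u$. By Theorem~\ref{thm:uniform}, every arm $j$ satisfies
\[
\Reg(\C,j)\le\sum_{u:\,\C_u\ne\varnothing}\left(2^{21}\bar L^{14}\gamma_u2^u|\C_u|+\frac{2\bar L^2(S+K)}{\gamma}\right).
\]
We have $\sum_u2^u|\C_u|\le2T_\C$. Moreover, $\gamma_u\ne\gamma$ only if $2^{u/2}<1/\gamma$, and then $\gamma_u2^u=2^{u/2}$. Hence
\[
\sum_u\gamma_u2^u|\C_u|\le2\gamma T_\C+S\sum_{u:\,2^{u/2}<1/\gamma}2^{u/2}\le2\gamma T_\C+\frac{4S}\gamma.
\]
Combining these inequalities gives
\[
\Reg(\C)\le2^{22}\bar L^{14}\gamma T_\C+\frac{(2^{23}\bar L^{14}+2\bar L^3)(S+K)}\gamma,
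\]
which implies the stated bound.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:lower}

We use two results of \citet{auer02} for a single learner with $k\ge2$ arms, $t$ rounds and losses in $[0,1]$. By their Corollary~3.2, Exp3 has expected regret $O(\sqrt{kt\ln k})$. By their Theorem~5.1, there is a distribution $P_{k,t}$ over loss sequences under which every algorithm has expected regret at least $\frac1{20}\min\{t,\sqrt{kt}\}$ against the best arm in hindsight.

The three terms of the upper bound come from playing arbitrarily, from running Exp3 separately for each user, and from Theorem~\ref{thm:general} with $T=nN$. For the lower bound, fix a protocol and let play be synchronous.

First let $\C=[n]$, and let the other users remain silent. Draw $nN$ loss vectors from $P_{K,nN}$ and assign them to the honest rounds in order of time, breaking ties by user. A single learner can simulate the protocol on this sequence. For some fixed losses, therefore,
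\begin{equation}\label{eq:lower1}
\Reg(\C)\ge\tfrac1{20}\min\{nN,\sqrt{KnN}\}.
\end{equation}

Next let $r=\min\{K,\max\{2,\lceil S/n\rceil\}\}$, so that $r\ge2$ and $\min\{K,S/n\}\le r\le2S/n$. Let all $S$ users follow the protocol. Give each an independent draw from $P_{r,N}$ on the first $r$ arms, and let the remaining arms be copies of arm $1$. Any one user can simulate all the others, whose losses are independent of its own. It is thus a single learner with $r$ arms, and its expected regret against its own best arm is at least $\frac1{20}\min\{N,\sqrt{rN}\}$.

Fix losses for which the sum of these $S$ regrets is at least $\frac S{20}\min\{N,\sqrt{rN}\}$. Group the users by their best arm in $[r]$, and split the groups into sets of at most $n$ users. This can be done with at most $S/n+r\le3S/n$ sets. One of them, $\C$, satisfies
\begin{equation}\label{eq:lower2}
\Reg(\C)\ge\frac n{60}\min\{N,\sqrt{rN}\}\ge\frac1{60}\min\{nN,\ n\sqrt{KN},\ \sqrt{SnN}\}.
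\end{equation}
The adversary realizes this execution by simulating the users outside $\C$.

Use \eqref{eq:lower1} if $K\ge S$ and \eqref{eq:lower2} otherwise. In both cases the regret is at least $\Phi/(60\sqrt2)\ge\Phi/90$.\hfill$\square$

\end{document}
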